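\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Learning by Agreement: Adversarially-Robust Federated\\ Q-Learning with Almost-Linear Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits must be exchanged in federated $Q$-learning when each agent observes only some state-action pairs and a minority of the agents covering each pair is adversarial. With $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, existing algorithms exchange about $H$ tables of size $SA$. We prove that almost a single table suffices. For every $\alpha>0$, we give a protocol in which each agent sends and receives $\tO(SA+S(SH)^\alpha)$ bits in total. Once the sample size exceeds a fixed polynomial, it attains a linear speedup and a vanishing corruption bias, with horizon dependence $H^{3/2}$. Its communication cost is optimal in the worst case up to $(SH)^\alpha$ and logarithms. The core result is that a Markov decision process whose dense transition rows are held by different parties can be solved with $\tO(S(SH)^\alpha)$ bits. The proof rests on two tools: a multiscale theorem showing that approximately harmonic functions of any Markov chain are locally low-dimensional, and an almost-linear bound on how often Bayesian agents can surprise one another about a linear statistic. The result is information-theoretic: the protocol uses many short rounds and is not computationally efficient.
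\end{abstract}

\section{Introduction}
In federated reinforcement learning (FRL), $N$ agents pool their experience of a Markov decision process (MDP) through a server. Maity and Mitra~\cite{MM} recently showed that the statistical benefit of doing so survives adversarial agents, Markovian data, and \emph{partial coverage}, where each agent sees only part of the state-action space. They also asked how much communication this benefit requires.

Their algorithm runs a robust form of value iteration at the server. For an MDP with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, it exchanges $\tO(H)$ tables of size $SA$. The algorithm of Salgia and Chi~\cite{SC} has the same cost, and they prove that this cost is necessary for a class of algorithms that alternate local $Q$-learning with averaging. Under partial coverage the factor $H$ looks especially hard to avoid. No agent can solve the MDP alone, and an optimal trajectory may pass between the regions of different agents at every step. This leads to our question: \emph{Does the factor $H$ belong to the problem, or only to the algorithms?}

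\textbf{Our Contributions.} We show that it can be removed, up to a subpolynomial overhead.

$\bullet$ \textbf{Almost-Linear Communication for Planning.} Theorem~\ref{thm:plan} shows that an MDP whose rows are divided arbitrarily among agents can be solved to inverse-polynomial accuracy with $\tO(S(SH)^\alpha)$ bits per agent, for every fixed $\alpha>0$. The dependence on $A$ is logarithmic. There is no sparsity, mixing or concentrability assumption.

$\bullet$ \textbf{Robust Federated $Q$-Learning.} Theorem~\ref{thm:fed} carries this over to the partial-coverage model of~\cite{MM}, for any corruption fraction $\varepsilon<1/2$. In addition to the planning cost, each agent exchanges polylogarithmically many bits per pair that it covers. Proposition~\ref{prop:low} gives an almost matching lower bound.

$\bullet$ \textbf{Two General Tools.} Lemma~\ref{lem:dim} says that a family of approximately harmonic functions is close to a low-dimensional space on the successors of a typical state. Lemma~\ref{lem:agree} says that a Bayesian posterior on $\mathbb R^d$ can undergo only $\tO(d)$ substantial changes in adaptively chosen one-dimensional marginals, even if these marginals are heavy-tailed.

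\textbf{Related Work.} Collective coverage without adversaries was studied in~\cite{Woo}, and robust federated $Q$-learning with synchronous sampling in~\cite{MM0}. When the rows are known exactly, value iteration costs $\tO(SH)$ bits per agent, and the center-of-gravity method costs $\tO(S^2)$. Jin, Karmarkar, Sidford and Wang~\cite{JKSW} solve an MDP with $\tO(H/k)$ products with the transition matrix and $\tO(k^2)$ samples per pair. Read as a protocol, this costs $\tO(SAH^{2/3})$ bits. General linear systems in $S$ variables need $\Omega(S^2)$ bits~\cite{VWW}. The closest positive result that we know is the near-linear protocol for bipartite matching and related graph problems in~\cite{BBEMN}. It relies on each violated constraint being sparse, whereas our constraints are dense.

Our protocol is an agreement protocol in the sense of Aumann~\cite{Aumann} and Aaronson~\cite{Aaronson}. Agreement does not imply accuracy in general; see~\cite{FNW} for a sufficient condition. The entropy step in Lemma~\ref{lem:dim} follows an idea used in~\cite{BDKY} to bound dimensions of spaces of harmonic functions. Lemma~\ref{lem:agree} uses sequential symmetrization~\cite{RST} and an online version of the projection argument behind $\ell_1$ row sampling~\cite{CP}. In the passage from planning to learning we use known devices: trimmed means~\cite{Yin}, recentering~\cite{Sidford}, total-variance bounds~\cite{AMK}, and rounding with a shared random shift~\cite{ILPS}.

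\section{Background and Problem Formulation}
\textbf{MDP Model.} The state and action spaces $\mc S,\mc A$ have sizes $S,A$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Each play of $a$ at $s$ produces a reward in $[-1,1]$ and a next state from a fixed joint law, independently of the past. The mean reward is $r(s,a)$ and the next state has law $P(\cdot|s,a)$. We call these two objects the \emph{row} of $(s,a)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. The \emph{slack} of a pair is the affine function
\[
g_{s,a}(v)=v(s)-r(s,a)-\gamma(Pv)(s,a),\qquad v\in\mathbb R^S .
\]
Every pair satisfies $g_{s,a}(V^*)\ge0$. For an optimal policy $\pi$, telescoping gives
\begin{equation}\label{eq:tel}
v(s)-V^*(s)=\E^\pi_s\sum_{t\ge0}\gamma^tg_{s_t,a_t}(v).
\end{equation}

\textbf{Our Setting.} Agent $i$ covers a set $\mc C_i\subseteq\mc S\times\mc A$, which the server knows. As in~\cite{MM}, let $\mc I(s,a)=\{i:(s,a)\in\mc C_i\}$ be the source set of a pair, and let $\overline N=\min_{s,a}|\mc I(s,a)|\ge1$. The agents collect their data independently.

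\begin{assumption}\label{ass:cov}
With probability at least $1-\delta/2$, every honest agent $i$ visits every pair in $\mc C_i$ at least $n$ times.
\end{assumption}

Suppose each agent has $T$ samples and each covered pair has stationary probability at least $\Lambda_{\min}$. Then the assumption holds with $n=\lfloor\Lambda_{\min}T/2\rfloor$ for large $T$, both for i.i.d.\ sampling and for a single ergodic trajectory.

\textbf{Adversarial Agent Model.} A fixed unknown set $\mc B$ satisfies $|\mc B\cap\mc I(s,a)|\le\varepsilon|\mc I(s,a)|$ for all pairs, where $\varepsilon<1/2$. Its members know the MDP, all data and all coins tossed so far. They may collude and send arbitrary messages.

\begin{problem}
Estimate $Q^*$ with $\ell_\infty$ error proportional to $(\overline N^{-1/2}+\varepsilon)/\sqrt n$, while minimizing the number of bits that each honest agent sends and receives.
\end{problem}

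\textbf{The Planning Problem.} The main difficulty is already present without noise or adversaries. Let there be one party for each pair, knowing only its own row. A \emph{row protocol} runs for $R$ steps. In each step, every party decides from its row and the transcript whether to \emph{object}. The first objecting pair in a fixed order is announced and appends at most $\mathsf b$ bits to the transcript. If there is none, silence is announced. The output is a function of the transcript.

A server can run such a protocol for any division of the rows among agents, by asking each agent for its first objecting pair. This costs each agent $O(R(\mathsf b+\log(2SA)))$ bits.

\textbf{Challenges.} A row has $S$ entries, so only a short summary of it can be sent. Sampling a few successors is not accurate enough, because a maximizing policy accumulates the sampling errors over $H$ steps. The summary must be tailored to the value functions that are still plausible. These can differ on rare events, so a message may be essential while changing their entropy and covariance very little.

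\section{Federated $Q$-Learning by Agreement}
We first design a row protocol for a known prior on MDPs with $|r|\le1/H$, so that $V^*\in[-1,1]^S$. The minimax theorem will remove the prior. Fix an exponent $\alpha\in(0,1]$ and an accuracy $\eta\in(0,1]$, and set
\[
q=\lceil130/\alpha\rceil,\qquad p=\frac q{q-1},\qquad Z=\max\{SH/\eta,Z_0\},
\]
\[
\Gamma=Z^{3/q^2},\qquad\omega=Z^{-6},\qquad\kappa=\tfrac14(\omega/3)^{p-1},\qquad\theta=\kappa/4 .
\]
Here $Z_0$ is a large constant depending only on $q$. We use it without comment to absorb constants and logarithms into powers of $Z$. In particular, $Z^{-7/q}\le\theta\le1/16$.

For a finitely supported law $\nu$ on $[-1,1]^S$, write $\nu(f)$ for the mean of $f$ and $\|f\|_\nu=\nu(|f|^p)^{1/p}$. Let $\bar v$ be the mean of $\nu$, and let $F(j)$ be the affine function $v\mapsto v(j)-\bar v(j)$.

$\blacksquare$ \textbf{Objections.} For $\mc Y\subseteq\mc S$, let $\mc W(\mc Y,c)=\{\sum_{y\in\mc Y}c_yF(y):\sum_y|c_y|\le c\}$. The \emph{width} of a pair measures how well the values of a few states predict the values of its successors:
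\[
w_\nu(s,a)=\min_{|\mc Y|\le Z^{3/q}}\ \gamma\sum_jP(j|s,a)\,\dist\big(F(j),\mc W(\mc Y,5^{q^2})\big).
\]
Distances are in $\|\cdot\|_\nu$. The pair objects to $\nu$ if
\begin{equation}\label{eq:obj}
\nu(g_{s,a})<\kappa\Big(\|g_{s,a}\|_\nu-\frac{w_\nu(s,a)}{2\Gamma}-8\omega\Big).
\end{equation}

$\blacksquare$ \textbf{Claims.} A \emph{claim} consists of an affine function $y$ on $\mathbb R^S$ and one of the four functions $\phi(x)=\pm x,\ \pm|x|^p$. The coefficients of $y$, including the constant term, are multiples of $Z^{-10}$. At most $Z^{4/q}$ of them are nonzero, and their absolute sum is at most $Z^7$. A claim therefore takes at most $Z^{5/q}$ bits. It \emph{separates $\nu'$ from $\nu$} if
\begin{equation}\label{eq:sep}
\nu(|y|^p)\le1,\qquad\nu'(|y|^p)\le1,\qquad\nu'(\phi\circ y)-\nu(\phi\circ y)\ge\theta .
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{Agree}, for a given prior}\label{alg:agree}
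\begin{algorithmic}[1]
\For{at most $R=\lceil SZ^{121/q}\rceil$ steps}
\State Let $\nu$ be the law of $V^*$ given the transcript. If $\max_j\|F(j)\|_\nu\le Z^{-2}$, \Return $\bar v$.
\State Every pair satisfying~\eqref{eq:obj} objects.
\State The first objector computes the law $\nu'$ of $V^*$ given the transcript, its row, and the fact that it was selected. It posts the first claim that separates $\nu'$ from $\nu$.
\State If nobody objects, let $\nu'$ be the law of $V^*$ given the transcript and this silence. Everyone computes the first claim that separates $\nu'$ from $\nu$.
\EndFor
\end{algorithmic}
\end{algorithm}

We will prove that the claims in Lines 4 and 5 always exist.

$\blacksquare$ \textbf{Robust Simulation.} To run a row protocol by majority vote, the honest sources of a pair must hold identical rows. Agent $i$ forms empirical estimates $\hat r_i,\widehat P_i$ from its first $n$ visits to each pair in $\mc C_i$. Let $M=\lceil300SH^3\rceil$ and $M'=100S^2A$. In one \emph{run}, the server broadcasts a uniform $U\in\{0,1/M',\dots,1-1/M'\}$ and fresh coins for the row protocol. Each agent replaces every cumulative sum $c$ of $\widehat P_i(\cdot|s,a)$ by $\lfloor Mc+U\rfloor/M$, which yields a probability vector.

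In each step, every agent names its first objecting pair, if any. The server announces the first pair named by a strict majority of its source set, or silence if there is none. It then broadcasts the most frequent message sent by that pair's sources.

Algorithm~\ref{alg:fed} uses these runs to solve for a correction to its current estimate. Its row protocol is the one from Theorem~\ref{thm:plan}, with exponent $\alpha/3$ and accuracy $1/(100H^2)$, for MDPs whose entries are multiples of $1/M$.

\begin{algorithm}[h]
\caption{\texttt{Robust Agree-Fed-Q}}\label{alg:fed}
\begin{algorithmic}[1]
\State Set $v_0=0$, $K=\lceil\log_2(Nn)\rceil$ and $\iota=\ln(4NnSAH/\delta)$.
\For{$k=0,\dots,K$}
\State The server broadcasts $v_k$. Agent $i$ returns $\hat r_i+\gamma\widehat P_iv_k$ on $\mc C_i$, to precision $1/(Nn)$.
\State For each pair, discard the $\lfloor\varepsilon|\mc I(s,a)|\rfloor$ largest reports and equally many smallest ones. Let $Q_k(s,a)$ be the mean of the rest. If $k=K$, \Return $Q_K$.
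\State Let $\rho_k=\|\max_aQ_k(\cdot,a)-v_k\|_\infty$. If $\rho_k=0$, set $v_{k+1}=v_k$ and go to the next epoch.
\State Let $r_k(s,a)=\max\{Q_k(s,a)-v_k(s),-2H\rho_k\}/(2H^2\rho_k)$. Round it toward zero to a multiple of $1/M$ and send it to $\mc I(s,a)$.
\State Make $\lceil C\iota\rceil$ runs with these rewards, and let $x_k$ be the coordinatewise median of the outputs.
\State Let $v_{k+1}$ be $v_k+2H^2\rho_kx_k$, clipped to $[-H,H]$ and rounded to precision $1/(Nn)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
Throughout, $C$ denotes a sufficiently large universal constant, and $C_\alpha$ a constant depending only on $\alpha$.

\begin{theorem}\textbf{(Planning with almost-linear communication)}\label{thm:plan}
Fix $\alpha,\eta\in(0,1]$. Let $\mathfrak M$ be any finite family of MDPs on $\mc S,\mc A$ with discount $\gamma$ and $|r|\le1/H$. There is a public-coin row protocol with
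\[
R(\mathsf b+1)\le C_\alpha\,S\,(SH/\eta)^\alpha
\]
whose output satisfies $\|\widehat V-V^*\|_\infty\le\eta$ with probability at least $0.9$, for every MDP in $\mathfrak M$. It uses $O(\log\log(4|\mathfrak M|))$ random bits.
\end{theorem}

Finiteness is not a real restriction, since each party can first round its row to a fine grid.

\begin{theorem}\textbf{(Robust federated $Q$-learning)}\label{thm:fed}
Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$. Suppose Assumption~\ref{ass:cov} holds with $n\ge CS^6A^2H^6\iota$. In Algorithm~\ref{alg:fed}, each honest agent $i$ sends and receives at most
\[
C_\alpha\,\iota^3\big(|\mc C_i|+S(SH)^\alpha\big)
\]
bits. With probability at least $1-\delta$,
\[
\|Q_K-Q^*\|_\infty\le\frac{CH^{3/2}}{1-2\varepsilon}\left(\sqrt{\frac{\iota}{\overline Nn}}+\varepsilon\sqrt{\frac\iota n}\right).
\]
\end{theorem}

\textbf{Discussion.}

$\bullet$ \textbf{Communication.} When $H$ is polynomial in $S$, planning costs $S^{1+o(1)}\log(2A)$ bits per agent, and learning costs $(SA)^{1+o(1)}\iota^3$. For example, if $H=S$ and $A=2$, the best of the earlier bounds listed in the Introduction is $\tO(S^{5/3})$. There is no conflict with~\cite{SC}, since our protocol lies outside the class considered there.

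$\bullet$ \textbf{Statistical rate.} With $n\asymp\Lambda_{\min}T$, the two error terms are those of~\cite{MM} with $H^{5/2}$ replaced by $H^{3/2}$, up to logarithms. For $\varepsilon$ bounded away from $1/2$, the first is the minimax rate for $\overline Nn$ clean samples per pair~\cite{AMK}, again up to logarithms.

$\bullet$ \textbf{Limitations.} We minimize bits, not rounds: the protocol takes $\tO(S(SH)^\alpha)$ short rounds. It can be found by a finite computation, but we give no efficient implementation, and $C_\alpha$ is large. The sample-size requirement in Theorem~\ref{thm:fed} is also much larger than that of~\cite{MM}.

\textbf{Proof Sketch for Theorem~\ref{thm:plan}.} The first ingredient bounds widths by slacks along every policy.

\begin{lemma}\textbf{(Local low-dimensionality)}\label{lem:dim}
For every MDP, every finitely supported law $\nu$ on $[-1,1]^S$, every deterministic stationary policy $\pi$ and every state $s$,
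\[
\E_s^\pi\sum_{t\ge0}\gamma^tw_\nu(s_t,a_t)\le2\Gamma\,\E^\pi_s\sum_{t\ge0}\gamma^t\|g_{s_t,a_t}\|_\nu+\omega .
\]
\end{lemma}

Together with~\eqref{eq:tel}, this shows that silence certifies $V^*\le\bar v$ up to a negligible error. An objector, on the other hand, knows that its slack is nonnegative, and its width is small enough to express the resulting disagreement through a sparse statistic. In both cases the public posterior changes in one direction. The second ingredient limits the number of such changes.

\begin{lemma}\textbf{(Few surprises)}\label{lem:agree}
Let $v\in[-1,1]^d$ and messages $m_1,\dots,m_R$ be random variables on a finite probability space. Let $\nu_t$ be the law of $v$ given $m_1,\dots,m_t$. Suppose that these $t$ messages determine a linear function $y_t(x)=b_t^\top x$ with $\|b_t\|_1\le B$, where $B\ge1$, and a $1$-Lipschitz function $\phi_t$ on $[-B,B]$. If $\nu_{t-1}(|y_t|)\le1$ and $\nu_t(|y_t|)\le1$ almost surely, then
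\[
\E\sum_{t=1}^R\big[\nu_t(\phi_t\circ y_t)-\nu_{t-1}(\phi_t\circ y_t)\big]\le C\,d^{1/8}R^{7/8}\ln^2(4BdR).
\]
\end{lemma}

The exponent $p$ is slightly above $1$ for two reasons. Averaging reduces errors in $L_p$ when $p>1$, which Lemma~\ref{lem:dim} needs. And for $p$ near $1$, the mean of a bounded nonnegative slack controls its $L_p$ norm, which the objection rule needs. The details are in Appendices~\ref{app:dim}--\ref{app:plan}. Theorem~\ref{thm:fed} is proved in Appendix~\ref{app:fed}.

$\blacksquare$ \textbf{Information-Theoretic Lower Bound.} A counting argument shows that little room is left.

\begin{proposition}\label{prop:low}
Partition the actions into nonempty sets $\mc A_i$, and let $\mc C_i=\mc S\times\mc A_i$. Suppose a protocol estimates $Q^*$ to error below $1/4$ with probability at least $1/2$ on every MDP. Then each agent $i$ sends at least $|\mc C_i|-2$ bits in the worst case, even without adversaries and for any sample size.
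\end{proposition}
\begin{proof}
Take uniform transitions and independent uniform deterministic rewards in $\{0,1\}$. Since $r=Q^*-\gamma P\max_aQ^*$, a successful estimate determines $r$. By averaging, we can fix all sampling randomness, all coins and the rewards outside $\mc C_i$ so that the protocol succeeds on half of the reward patterns on $\mc C_i$. Agent $i$ must send different bit strings on these $2^{|\mc C_i|-1}$ patterns.
\end{proof}

\textbf{Main Takeaway.} Here $|\mc C_i|\ge S$. The worst-case communication cost of robust federated $Q$-learning with large samples is therefore that of one $Q$-table, up to a factor $(SH)^{o(1)}$ and logarithms.

\section{Conclusion}
We showed that a long horizon, partial coverage and adversarial agents together increase the number of bits needed for federated $Q$-learning by only a subpolynomial factor. It remains open whether this is possible in polynomial time, with a polylogarithmic overhead, or at the sample sizes allowed in~\cite{MM}.

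\appendix
\section{Standard Results}\label{app:std}
We use the inequalities of Hoeffding, Bernstein and Pinsker in their usual forms, along with three further facts. First, $\ln z\le z-1$ gives
\begin{equation}\label{eq:ent}
h\ln(e/h)\le h\ln(1/x)+x\qquad(h\ge0,\ x>0).
\end{equation}
Second, if $|\xi_u|\le1$ are martingale differences and the $c_u$ are predictable with $\sum c_u^2\le\sigma^2$, then $\Pb(|\sum c_u\xi_u|>x\sigma)\le2e^{-x^2/2}$ (Azuma--Hoeffding). Third, independent centered real variables satisfy $\E|\sum X_l|^p\le2\sum\E|X_l|^p$ for $1\le p\le2$~\cite{vBE}. The last fact yields a form of Maurey's empirical method.

\begin{lemma}\textbf{(Sampling)}\label{lem:samp}
Let $\mu$ be a probability vector, let $\|f_j\|_\nu\le u_j$, and let $u>0$ satisfy $\sum_j\mu_ju_j\le u$. Draw $j_1,\dots,j_k$ independently from $\mu'_j\propto\mu_j(u_j+u)$. Then $\mu_j/\mu'_j\le2$ on the support, and for any fixed scalars $|c_j|\le1$,
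\[
\E\Big\|\frac1k\sum_{l=1}^k\frac{\mu_{j_l}}{\mu'_{j_l}}c_{j_l}f_{j_l}-\sum_j\mu_jc_jf_j\Big\|_\nu\le8u\,k^{-1/q}.
\]
\end{lemma}
\begin{proof}
We have $\mu_j/\mu'_j\le2u/(u_j+u)$. So each summand has norm at most $2u$, and at most $4u$ after centering. Apply the third fact at each point and integrate over $\nu$. The $p$-th moment of the norm is then at most $2k^{1-p}(4u)^p$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dim}: Local Low-Dimensionality}\label{app:dim}
Write $\|\cdot\|=\|\cdot\|_\nu$. Let $(X_t)$ follow $\pi$, except that at each step it moves with probability $1-\gamma$ to an absorbing state $\dagger$. Set $F(\dagger)=0$, $w(\dagger)=0$ and $w(x)=w_\nu(x,\pi(x))$. Note that $\|F(x)\|\le2$. Define
\[
\rho(x)=\|F(x)-\E_xF(X_1)\|,\qquad\mc R=\E_s\sum_{t\ge0}\rho(X_t).
\]
For $x\ne\dagger$ we have $\rho(x)=\|g_{x,\pi(x)}-\nu(g_{x,\pi(x)})\|\le2\|g_{x,\pi(x)}\|$. It thus suffices to prove $\E_s\sum_tw(X_t)\le\Gamma\mc R+\omega$.

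Let $J=q^2$ and $L=\lceil Z^{2/J}\rceil$. For $0\le j\le J$, define the width at time scale $L^j$ by
\[
D_j(x)=\min_{|\mc Y|\le(J-j)L^q}\E_x\dist\big(F(X_{L^j}),\mc W(\mc Y,5^{J-j}-1)\big).
\]
Since $JL^q\le Z^{3/q}$, we have $w\le D_0$. Since $L^J\ge ZH$, we have $D_J\le2\gamma^{L^J}\le2e^{-Z}$. We claim that for $j\ge1$ and all $x$,
\begin{equation}\label{eq:scale}
\sum_{m=0}^{L-1}\E_xD_{j-1}(X_{mL^{j-1}})\le136\ln Z\cdot D_j(x)+L\,\E_x\sum_{t<L^j}\rho(X_t)+Z^{-18}.
\end{equation}

\textbf{Step 1. Decomposition.} Let $\mc Y$ attain $D_j(x)$, and put $c=5^{J-j}-1$. Write $F(y)=f_y+G(y)$, where $f_y$ is a nearest point of $\mc W(\mc Y,c)$. Then $\|G(y)\|\le2$ and $G(\dagger)=0$. Set
\[
U_m=X_{mL^{j-1}},\qquad Y=U_L,\qquad h_m(y)=\Pb_x(Y=y\mid U_m),\qquad\Lambda_m(y)=\frac{h_{m+1}(y)}{h_m(y)}.
\]
Thus $\E_x\|G(Y)\|=D_j(x)$. If $h_m(y)=0$, then $h_{m+1}(y)=0$ almost surely, and we omit this $y$. We decompose
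\begin{equation}\label{eq:dec}
F(U_{m+1})=\sum_yh_{m+1}(y)f_y+\sum_{y:\Lambda_m(y)\le2}h_m(y)\Lambda_m(y)G(y)+\sum_{y:\Lambda_m(y)>2}h_{m+1}(y)G(y)+E_m,
\end{equation}
where $E_m=F(U_{m+1})-\E[F(Y)\mid U_{m+1}]$. The first sum lies in $\mc W(\mc Y,c)$. By telescoping, $\E_x\|E_m\|\le\E_x\sum_{t<L^j}\rho(X_t)$.

\textbf{Step 2. Bounded likelihood ratios.} Condition on $U_m$, and let $u=\sum_yh_m(y)\|G(y)\|$. If $u=0$, the second sum vanishes. Otherwise draw $L^q$ states as in Lemma~\ref{lem:samp}, with $\mu=h_m$ and $u_y=\|G(y)\|$, independently of $U_{m+1}$. For each value of $U_{m+1}$, apply that lemma with scalars $\frac12\Lambda_m(y)\one\{\Lambda_m(y)\le2\}$. It approximates the second sum, with expected error at most $16u/L$, by a combination of the sampled $G(y)$ whose coefficients have absolute sum at most $4$.

Let $\mc Y'$ consist of $\mc Y$ and the sampled states. Since $G(y)=F(y)-f_y$, the first sum plus this approximation lies in $\mc W(\mc Y',5c+4)$, and $5c+4=5^{J-j+1}-1$. Given $U_m$, the set $\mc Y'$ is independent of $U_{m+1}$, so it is a valid random choice in the definition of $D_{j-1}(U_m)$. The expected approximation errors sum over $m$ to at most $16D_j(x)$.

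\textbf{Step 3. Large likelihood ratios.} The expected norms of the third sums in~\eqref{eq:dec} add up to at most
\[
\E_x\big[\|G(Y)\|\cdot\#\{m:\Lambda_m(Y)>2\}\big].
\]
Given $Y=y$, we have $\sum_m\ln\Lambda_m(y)=\ln(1/h_0(y))$. Moreover,
\[
\E_x[1/\Lambda_m(y)\mid Y=y]=\E_x\big[h_m(y)\one\{h_{m+1}(y)>0\}\big]/h_0(y)\le1 .
\]
The function $\ln z+1/z-1$ is nonnegative, and exceeds $1/6$ for $z>2$. Hence the expected count given $Y=y$ is at most $6\ln(1/h_0(y))$. By~\eqref{eq:ent} with its second argument equal to $Z^{-20}$, the total is at most
\[
6\sum_yh_0(y)\|G(y)\|\ln\frac1{h_0(y)}\le120\ln Z\cdot D_j(x)+12SZ^{-20}.
\]
Adding the three steps proves~\eqref{eq:scale}.

\textbf{Step 4. Recursion over scales.} Let $\mc D_j=\sum_{m<L^{J-j}}\E_sD_j(X_{mL^j})$. Applying~\eqref{eq:scale} at the start of each block of length $L^j$ gives
\[
\mc D_{j-1}\le136\ln Z\cdot\mc D_j+L\mc R+L^JZ^{-18}.
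\]
Since $L\le2Z^{2/q^2}$, it follows that
\[
\mc D_0\le J(136\ln Z)^J\big(L\mc R+L^JZ^{-18}+2e^{-Z}\big)\le\Gamma\mc R+\omega/2 .
\]
The times $t\ge L^J$ contribute at most $2He^{-Z}\le\omega/2$ to $\E_s\sum_tw(X_t)$. \qed

\section{Proof of Lemma~\ref{lem:agree}: Few Surprises}\label{app:agree}
Let $\lambda=\ln(4BdR)$. We may assume $\phi_t(0)=0$, and we extend $\phi_t$ to $\mathbb R$ as a $1$-Lipschitz function. Each summand in the lemma is at most $2$, so we may also assume $R\ge d$.

\textbf{Step 1. Symmetrization.} For each $t$, draw a ghost message $m_t'$ from the law of $m_t$ given $m_1,\dots,m_{t-1}$, using fresh randomness. Together with $m_1,\dots,m_{t-1}$, it determines functions $y_t'$ and $\phi_t'$. Given these earlier messages, it is independent of $v$. The quantity to be bounded therefore equals
\[
\E\sum_t\big[\phi_t(y_t(v))-\phi_t'(y_t'(v))\big].
\]
Draw independent uniform signs $\zeta_t$. Place $(m_t,m_t')$ in positions $(2t-1,2t)$ if $\zeta_t=1$, and in the opposite order otherwise. From now on, $b_u$ and $\phi_u$ refer to position $u\le2R$, and $z_u=b_u^\top v$. Then $\E|z_u|\le1$, and our quantity is
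\begin{equation}\label{eq:sym}
\E\sum_t\zeta_t\big[\phi_{2t-1}(z_{2t-1})-\phi_{2t}(z_{2t})\big].
\end{equation}
The sign $\zeta_t$ is uniform given the first $2t$ positions and the earlier signs, because $m_t$ and $m_t'$ are conditionally i.i.d.

Write $\dot\phi$ for the derivative of $\phi$, so that
\[
\phi(z)=\int_0^\infty\dot\phi(\tau)\one\{z>\tau\}\,d\tau-\int_0^\infty\dot\phi(-\tau)\one\{-z>\tau\}\,d\tau .
\]
The range $\tau\le1/R$ contributes at most $2$ to~\eqref{eq:sym}. The rest is covered by $O(\lambda)$ dyadic intervals $[a,2a]$ with $a\le B$. We treat one such interval of the first integral. The second integral is identical after negating the vectors $b_u$.

Draw independent uniform thresholds $\tau_u\in[a,2a]$, and let $Y_u=\one\{z_u>\tau_u\}$. The interval contributes
\[
a\,\E\sum_t\zeta_tG_t,\qquad G_t=\dot\phi_{2t-1}(\tau_{2t-1})Y_{2t-1}-\dot\phi_{2t}(\tau_{2t})Y_{2t}.
\]
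For $t=1,2,\dots$, reveal the messages in positions $2t-1$ and $2t$, then $\tau_{2t-1},Y_{2t-1},\tau_{2t},Y_{2t}$, and then $\zeta_t$. Let $\pi_u$ be the probability that $Y_u=1$ given everything revealed before $Y_u$. Set $\xi_u=Y_u-\pi_u$.

\textbf{Step 2. A bound for linear functions.} We show that
\begin{equation}\label{eq:lin}
\E\sum_u\xi_uz_u\le C\lambda\sqrt{dR}.
\end{equation}
Let $M_u=I+\sum_{w\le u}b_wb_w^\top$ and $\ell_u=b_u^\top M_u^{-1}b_u\le1$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
M_u^{-1}b_ub_u^\top M_u^{-1}\preceq M_{u-1}^{-1}-M_u^{-1}.
\end{equation}
Expanding $b_u=M_uM_u^{-1}b_u$, we obtain
\[
\sum_u\xi_uz_u=v^\top\sum_u\xi_uM_u^{-1}b_u+\sum_wL_wz_w,\qquad L_w=\sum_{u\ge w}\xi_u\,b_w^\top M_u^{-1}b_u .
\]
The $\xi_u$ are martingale differences, and their coefficients here are predictable. By~\eqref{eq:sm}, $\E\|\sum_u\xi_uM_u^{-1}b_u\|_2^2\le d$. So the first term has expectation at most $d\le\sqrt{dR}$.

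Also by~\eqref{eq:sm}, the squared coefficients in $L_w$ sum to at most $\ell_w^2+\ell_w\le2\ell_w$. Apply Azuma--Hoeffding conditionally on what precedes $Y_w$. It gives $|L_w|\le C\sqrt{\lambda\ell_w}$, except with probability $(4BR)^{-3}$. Since $|L_wz_w|\le2\sqrt R\,B$ always,
\[
\E\sum_wL_wz_w\le C\sqrt\lambda\;\E\sum_w\sqrt{\ell_w}\,|z_w|+1 .
\]
For $w\in\{2t-1,2t\}$, we have $\ell_w\le\tilde\ell_w:=\min\{1,b_w^\top M_{2t-2}^{-1}b_w\}$. For the real message, $\tilde\ell_w$ is determined by $m_1,\dots,m_t$ and the earlier ghosts, and given these $v$ has law $\nu_t$. For the ghost, it is determined by $m_1,\dots,m_{t-1}$ and the first $t$ ghosts, and given these $v$ has law $\nu_{t-1}$. In both cases the conditional mean of $|z_w|$ is at most $1$. Thus $\E\sum\sqrt{\ell_w}|z_w|\le\E\sum\tilde\ell_w^{1/2}$.

Finally, $\tilde\ell_w\le2\ln(\det M_{2t}/\det M_{2t-2})$, so $\sum_w\tilde\ell_w\le4d\ln(1+2RB^2)$. Cauchy--Schwarz proves~\eqref{eq:lin}.

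\textbf{Step 3. The indicators have little entropy.} Given everything revealed before $\tau_u$, let $z,z'$ be independent copies of $z_u$. Let $\Delta$ be the probability that a uniform threshold in $[a,2a]$ lies between them. Then $\Delta\le|z-z'|/a$, and $\Pb(\Delta>0)\le2\Pb(z_u>a)\le2/a$. Expressing the conditional variance and covariance through the two copies gives
\[
\E\xi_u^2=\tfrac12\E\Delta,\qquad\E\xi_uz_u=\tfrac12\E\big[\Delta|z-z'|\big]\ge\tfrac a2\E\Delta^2 .
\]
By Cauchy--Schwarz, $\E\xi_u^2\le a^{-1}(\E\xi_uz_u)^{1/2}$. Using~\eqref{eq:lin},
\[
\sum_u\E\,\pi_u(1-\pi_u)=\sum_u\E\xi_u^2\le Ca^{-1}\lambda^{1/2}d^{1/4}R^{3/4}.
\]
By~\eqref{eq:ent}, the binary entropy of $\pi$ is at most $2\pi(1-\pi)\ln(2BR)+1/(2BR)$. Let $\mathsf H$ be the sum over $u$ of the entropy of $Y_u$ given everything before it. Since $a\le B$,
\[
\mathsf H\le Ca^{-1}\lambda^{3/2}d^{1/4}R^{3/4}.
\]

\textbf{Step 4. The indicators say little about the signs.} Track the entropy of the indicators revealed so far, given all other variables revealed so far. It starts at zero and stays nonnegative. Revealing indicators raises it by $\mathsf H$ in total. Revealing any other variable lowers it by the conditional mutual information between that variable and the earlier indicators. These mutual informations therefore sum to at most $\mathsf H$.

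Let $\bar\zeta_t$ be the mean of $\zeta_t$ given everything before it. Without the indicators, $\zeta_t$ is conditionally uniform. So Pinsker's inequality gives $\sum_t\E\bar\zeta_t^2\le2\mathsf H$. Also, $\E G_t^2\le2\E(Y_{2t-1}+Y_{2t})\le4/a$. Hence
\[
a\,\E\sum_t\zeta_tG_t=a\,\E\sum_t\bar\zeta_tG_t\le a\sqrt{2\mathsf H\cdot4R/a}\le C\lambda^{3/4}d^{1/8}R^{7/8}.
\]
Summing over the $O(\lambda)$ intervals completes the proof. \qed

\section{Proof of Theorem~\ref{thm:plan}: Planning}\label{app:plan}
We first show that a dense disagreement has a sparse witness. The \emph{size} of an affine function is the absolute sum of its coefficients.

\begin{lemma}\textbf{(Sparse witness)}\label{lem:wit}
Let $g=g_0+\sum_j\mu_jh_j$, where $\mu$ is a probability vector and $g_0,h_j$ are affine functions of size at most $4\cdot5^{q^2}$. Suppose each of them involves at most one coordinate outside a common set $\mc Y$ with $|\mc Y|\le Z^{3/q}$. Let $w=\sum_j\mu_j\|h_j\|_\nu$. If $0\le g\le3$ almost surely under $\nu'$, and no claim separates $\nu'$ from $\nu$, then
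\[
\nu(g)\ge\kappa\Big(\|g\|_\nu-\frac w{2\Gamma}-8\omega\Big).
\]
\end{lemma}
\begin{proof}
Let $\|\cdot\|_*=\max\{\|\cdot\|_\nu,\|\cdot\|_{\nu'}\}$. Consider any affine $y$ with at most $Z^{4/q}$ nonzero coefficients and size at most $12\cdot5^{q^2}$. Put $m=\max\{\|y\|_*,\omega\}$. The function $y/(2m)$ has size at most $Z^7$ and both norms at most $1/2$. Rounding its coefficients toward zero to multiples of $Z^{-10}$ changes it by at most $Z^{-9}$ on $[-1,1]^S$. Each of the four functions $\phi$ is $Z^{8/q}$-Lipschitz on $[-Z^7,Z^7]$.

Since no claim separates, the means of $\phi(y/(2m))$ under $\nu$ and $\nu'$ differ by at most $2\theta$. In particular, $|\|y\|_\nu^p-\|y\|_{\nu'}^p|\le8\theta m^p\le m^p/2$. We conclude that
\begin{equation}\label{eq:close}
\|y\|_*\le2\min\{\|y\|_\nu,\|y\|_{\nu'}\}+\omega,\qquad|\nu(y)-\nu'(y)|\le\kappa(\|y\|_*+\omega).
\end{equation}

Applying~\eqref{eq:close} to each $h_j$ gives $\sum_j\mu_j\|h_j\|_*\le u:=2w+\omega$. Use Lemma~\ref{lem:samp} for both laws, with $u_j=\|h_j\|_*$ and $k=\lceil(320\Gamma)^q\rceil$. Adding $g_0$ to the sample average gives a random affine function $\hat g$ with
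\[
\E\hat g=g,\qquad\E\|\hat g-g\|_*\le\Delta:=u/(20\Gamma).
\]
It has at most $Z^{3/q}+k+2\le Z^{4/q}$ nonzero coefficients and size at most $12\cdot5^{q^2}$. Apply~\eqref{eq:close} to $\hat g$ and average:
\[
\|g\|_*\le2\|g\|_{\nu'}+2\Delta+\omega,\qquad|\nu(g)-\nu'(g)|\le\kappa(\|g\|_*+\Delta+\omega).
\]
Since $0\le g\le3$ under $\nu'$,
\[
\nu'(g)\ge3^{1-p}\|g\|_{\nu'}^p\ge4\kappa(\|g\|_{\nu'}-\omega)\ge2\kappa(\|g\|_*-2\Delta-3\omega).
\]
Therefore $\nu(g)\ge\kappa(\|g\|_*-5\Delta-7\omega)$. Finally, $5\Delta\le w/(2\Gamma)+\omega$.
\end{proof}

Now fix a prior on $\mathfrak M$, and consider a step of Algorithm~\ref{alg:agree} that does not return.

$\blacksquare$ \textbf{An objector has a claim.} Let $(s,a)$ be selected. Let $\mc Y$ attain its width, with nearest points $f_j$ to $F(j)$. Then $g_{s,a}=g_0+\sum_jP(j|s,a)h_j$, where
\[
g_0=g_{s,a}(\bar v)+F(s)-\gamma\sum_jP(j|s,a)f_j,\qquad h_j=\gamma(f_j-F(j)).
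\]
This decomposition meets the conditions of Lemma~\ref{lem:wit}, with $w=w_\nu(s,a)$. The law $\nu'$ is conditioned on the row of $(s,a)$, so $0\le g_{s,a}\le2$ almost surely under $\nu'$. By~\eqref{eq:obj}, the conclusion of the lemma fails. Hence a separating claim exists.

$\blacksquare$ \textbf{Silence yields a claim.} Consider any MDP for which no pair objects. Apply~\eqref{eq:tel} and Lemma~\ref{lem:dim} to its optimal policy. For every state $s$,
\[
\bar v(s)-V^*(s)=\E_s^\pi\sum_t\gamma^t\nu(g_{s_t,a_t})\ge-\kappa\Big(\frac\omega{2\Gamma}+8H\omega\Big)\ge-Z^{-4}.
\]
Since the algorithm did not return, some $j$ has $\|F(j)\|_\nu>Z^{-2}$. The function $g=Z^{-4}-F(j)$ lies in $[0,3]$ almost surely under $\nu'$. However,
\[
\nu(g)=Z^{-4}<\kappa(Z^{-2}-Z^{-4}-8\omega)\le\kappa(\|g\|_\nu-8\omega).
\]
Lemma~\ref{lem:wit}, with $g_0=g$ and $h_j=0$, again gives a separating claim.

$\blacksquare$ \textbf{Termination.} Let $\nu_t$ be the public posterior after step $t$. After silence, it equals $\nu'$. After an objection, it is a mixture of the laws $\nu'$ of the rows that would have posted the same claim. The conditions~\eqref{eq:sep} are linear in $\nu'$. So in both cases the claim separates $\nu_t$ from $\nu_{t-1}$.

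Apply Lemma~\ref{lem:agree} to $(V^*,1)\in[-1,1]^{S+1}$, with $B=Z^7$ and the functions $Z^{-8/q}\phi$. Use $y_t=0$ once the algorithm has returned. Every earlier step contributes at least $\theta Z^{-8/q}\ge Z^{-15/q}$. Hence
\[
\Pb(\text{no return in $R$ steps})\le CZ^{15/q}(S/R)^{1/8}\ln^2Z\le CZ^{-1/(8q)}\ln^2Z\le\tfrac1{40}.
\]
On return, $\E[\|V^*-\bar v\|_\infty\mid\text{transcript}]\le SZ^{-2}$. So the error exceeds $\eta$ with probability at most $1/Z\le1/40$. The cost satisfies $R(\mathsf b+1)\le SZ^{130/q}\le C_\alpha S(SH/\eta)^\alpha$.

$\blacksquare$ \textbf{Removing the prior.} For every prior, we have a deterministic row protocol of this cost that fails with probability at most $1/20$. Its behavior outside the support of the prior is arbitrary. A protocol's set of failing inputs is one of finitely many subsets of $\mathfrak M$. By the minimax theorem, some distribution over these protocols therefore fails with probability at most $1/20$ on every input.

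Following Newman~\cite{Newman}, draw $\lceil C\ln(2|\mathfrak M|)\rceil$ protocols from this distribution. By Hoeffding's inequality and a union bound, for some draw at most a tenth of them fail on each input. The public coins select one protocol from this list. \qed

\section{Proof of Theorem~\ref{thm:fed}: Robust Federated $Q$-Learning}\label{app:fed}
There are $O(\iota)$ epochs. Each exchanges $O(S+|\mc C_i|)$ numbers of $O(\iota)$ bits with agent $i$, and makes $O(\iota)$ runs. By Theorem~\ref{thm:plan}, a run costs each agent at most $C_\alpha\iota S(SH)^\alpha$ bits. This proves the communication bound.

For the error bound, let $e_k=\|v_k-V^*\|_\infty$. Let $\sigma(s,a)\le H$ be the standard deviation of $\gamma V^*(s')$ for $s'\sim P(\cdot|s,a)$, and put
\[
\beta=\frac C{1-2\varepsilon}\big(\overline N^{-1/2}+\varepsilon\big)\sqrt{\iota/n}.
\]

\textbf{Step 1. Concentration.} Generate the outcomes of each agent at each pair in advance, on independent i.i.d.\ tapes. On the event in Assumption~\ref{ass:cov}, the empirical rows use the first $n$ entries of these tapes. By Hoeffding's and Bernstein's inequalities and the lower bound on $n$, the following hold for all pairs and all honest sources, with probability at least $1-\delta/4$.
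\begin{itemize}
\item[(a)] Each cumulative sum of $\widehat P_i(\cdot|s,a)$ is within $1/(MM')$ of the true one. In particular, $\|\widehat P_i(\cdot|s,a)-P(\cdot|s,a)\|_1\le1/(10H)$.
\item[(b)] The errors $(\hat r_i+\gamma\widehat P_iV^*-Q^*)(s,a)$ are at most $a_0=C(1+\sigma(s,a))\sqrt{\iota/n}$ in absolute value. Their average over the honest sources is at most $a_0\overline N^{-1/2}$ in absolute value.
\end{itemize}
We work on these events from now on.

\textbf{Step 2. Robust aggregation.} Fix a pair with $N'$ sources, and let $f=\lfloor\varepsilon N'\rfloor$. Suppose first that the honest agents report their exact empirical values at $V^*$. Every retained report then lies in the range of the honest ones. The retained set differs from the honest set by at most $2f$ deletions and $f$ insertions. So the trimmed mean has error at most
\[
\frac{N'a_0\overline N^{-1/2}+3fa_0}{N'-2f}\le\frac{(\overline N^{-1/2}+3\varepsilon)a_0}{1-2\varepsilon}.
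\]
By (a), passing from $V^*$ to $v_k$ and rounding changes each honest error by at most $e_k/(10H)+1/(Nn)$. The trimmed mean is $1$-Lipschitz in the $\ell_\infty$ norm. Hence $\xi_k=Q_k-r-\gamma Pv_k$ satisfies, entrywise and for every attack,
\begin{equation}\label{eq:xi}
|\xi_k|\le\beta(1+\sigma)+e_k/(10H).
\end{equation}

\textbf{Step 3. Effect of the aggregation error.} Let $y=V^*+H\in[0,2H]^S$ and $\Delta(s,a)=g_{s,a}(V^*)\ge0$. Then $y(s)-\gamma Py\le\Delta+2$, and therefore
\[
\sigma^2=\gamma^2Py^2-(\gamma Py)^2\le\gamma Py^2-y(s)^2+4H(\Delta+2).
\]
Under any policy, $\E\sum_t\gamma^t\Delta(s_t,a_t)\le2H$. Telescoping gives $\E\sum_t\gamma^t\sigma^2(s_t,a_t)\le16H^2$, and so $\E\sum_t\gamma^t\sigma(s_t,a_t)\le4H^{3/2}$. Let $W_k$ be the optimal value for rewards $r+\xi_k$ and kernel $P$. By~\eqref{eq:xi},
\begin{equation}\label{eq:W}
\|W_k-V^*\|_\infty\le5\beta H^{3/2}+e_k/10 .
\end{equation}

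The vector $W_k-v_k$ solves the Bellman equation with rewards $Q_k(s,a)-v_k(s)$, so its norm is at most $H\rho_k$. Raising any smaller reward to $-2H\rho_k$ preserves this solution, since the affected action then has value at most $-H\rho_k$. Thus, when $\rho_k>0$, the optimal value of $(r_k,P)$ is $(W_k-v_k)/(2H^2\rho_k)$. Note also that $|r_k|\le1/H$.

\textbf{Step 4. Correctness of the runs.} Consider the true cumulative sums $c$ of the first $1,\dots,S-1$ entries of each row. With probability at least $1-3S^2A/M'=0.97$ over $U$, each $Mc+U$ is more than $1/M'$ away from the integers. By (a), all honest sources then hold the same row, namely the rounding of the true row.

On this event the row protocol is simulated exactly. Its first objecting pair is named by all honest sources of that pair, who form a strict majority. No earlier pair is named by any honest agent. The honest sources also agree on the message to post. If no pair objects, none obtains a majority.

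Rounding changes each transition row by at most $2S/M$ in $\ell_1$, and each reward by at most $1/M$. It therefore changes the optimal value by at most $H(2S+1)/M\le1/(100H^2)$. By Theorem~\ref{thm:plan}, a run returns the optimal value of $(r_k,P)$ within $1/(50H^2)$ with probability at least $0.87$, conditionally on the past. By Azuma--Hoeffding and a union bound, with probability at least $1-\delta/4$ the medians are this accurate in all epochs. Then
\[
\|v_k+2H^2\rho_kx_k-W_k\|_\infty\le\rho_k/25 .
\]
If $\rho_k=0$, we have $v_{k+1}=v_k=W_k$ directly.

\textbf{Step 5. Completion.} By~\eqref{eq:xi}, $\rho_k\le2e_k+\|\xi_k\|_\infty\le3e_k+2\beta H$. Clipping does not increase the distance to $V^*$, and rounding adds at most $1/(Nn)\le\beta$. With~\eqref{eq:W}, this gives
\[
e_{k+1}\le e_k/2+7\beta H^{3/2}.
\]
Since $e_0\le H$, we obtain $e_K\le H/(Nn)+14\beta H^{3/2}$. Finally, $\|Q_K-Q^*\|_\infty\le e_K+\|\xi_K\|_\infty\le C\beta H^{3/2}$. The total failure probability is at most $\delta$. \qed

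\end{document}
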